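\documentclass[12pt]{amsart}
\usepackage[left=20mm,right=20mm,top=18mm,bottom=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Scal}{\mathcal{S}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Kolmogorov--Arnold against translations: sharp bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhenzher showed that a Kolmogorov--Arnold superposition with $m$ summands and one outer function can approximate a function $f$ of $n$ variables under all translations of the hidden layer bounded by $C$. His error bound contains the term $\frac{n}{m-n}\norm{f}$. We remove this term for every $m\geq 2n+1$. With $3^{n-1}$ summands, we remove it explicitly and with a hidden range of optimal order.
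We then settle his questions on exactness and on the need to know $C$ in advance. Neither restriction can be lifted if the outer function is independent of the translation. If it may depend on the translation, then one fixed hidden layer of width $2n+1$ gives exact representations under \emph{every} translation, up to linear conditions on $f$ at no more than $4n$ points. For $m\geq 5n-1$, these conditions can be avoided for all translations bounded by $C$ if and only if the hidden range is allowed to be longer than $2(n-1)C$.
\end{abstract}

\maketitle

\section{History and introduction}

In his 13th problem, Hilbert suggested that some functions of three variables are not superpositions of functions of two variables. In the continuous category this was refuted by Arnold and Kolmogorov \cite{Arnold57,Kolmogorov57}: addition and functions of one variable already generate all continuous functions on a cube. Lorentz \cite{Lorentz62} observed that one outer function suffices in this Kolmogorov--Arnold representation theorem (KART). Kahane \cite{Kahane} found a proof by Baire category (see also \cite{Hedberg}), and Sternfeld \cite{Sternfeld85} studied such representations through their dual description by measures. Later KART came to be read as a statement about neural networks \cite{HechtNielsen87,KAN}, with the inner sums forming a hidden layer.

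Dzhenzher and Freedman \cite{DF} asked what happens when an adversary reparameterises this layer. They showed that a countable family of homeomorphisms can be withstood by adjusting the outer function; see \cite{Dzh-disc} for discontinuous targets. Continuous families remained out of reach, even the family of translations. For bounded translations, Dzhenzher \cite{Dzh} obtained an approximate representation whose outer function needs no adjustment. Its error tends to zero only as the number of summands grows, as is also the case for the explicit unperturbed superpositions of \cite{IP,SCTW}. He asked whether the representation can be made exact, and whether the inner functions can be chosen before the bound on the translations. The sequel \cite{Dzh-rand} obtains a representation almost everywhere, with a Borel outer function, for random translations with a prescribed singular law.

Here we keep continuous outer functions and worst-case translations. We sharpen the theorem of \cite{Dzh} and answer both questions.

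Section~\ref{s:defs} recalls the earlier theorems and states ours (Theorems~\ref{t:blind}, \ref{t:all} and~\ref{t:threshold}). The proofs occupy Sections~\ref{s:all}--\ref{s:blind}. Section~\ref{s:discuss} compares the results and methods with earlier work, and Section~\ref{s:concl} lists what remains open.

\section{Background and main results}\label{s:defs}

Throughout, $n>1$ is an integer, $X:=[0,1]^n$ carries the max-metric $\abs{\cdot}_\infty$, and $[k]:=\{1,\ldots,k\}$. We write $\norm{\cdot}$ for the sup-norm of a function and for the total variation of a measure, and
\[
\omega_f(d):=\sup\{\abs{f(x)-f(y)}:\abs{x-y}_\infty\leq d\}.
\]
An \emph{inner matrix} $\phi\colon[0,1]\to\R^{n\times m}$ consists of continuous functions $\phi_{j,i}$. It defines the \emph{hidden sums} $\Phi_i$ and, for a translation $t\in\R^m$ and an \emph{outer function} $g\colon\R\to\R$, the superposition $T_tg$:
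\[
\Phi_i(x):=\sum_{j=1}^n\phi_{j,i}(x_j),\qquad
(T_tg)(x):=\sum_{i=1}^m g\bigl(\Phi_i(x)+t_i\bigr),\qquad x\in X.
\]
The next three theorems are quoted for comparison only.

\begin{theorem}[Kolmogorov, Arnold, Lorentz]\label{t:kar}
For $m=2n+1$, some inner matrix with entries in $[0,1]$ has the property that every $f\in C(X)$ equals $T_0g$ with a continuous $g$.
\end{theorem}

\begin{theorem}[Dzhenzher, Freedman \cite{DF}; the case of translations]\label{t:df}
Given a countable set $H\subset\R^{2n+1}$, the matrix in Theorem~\ref{t:kar} can be chosen so that, for each $t\in H$, every $f\in C(X)$ equals $T_tg$ with a uniformly continuous $g$.
\end{theorem}

\begin{theorem}[Dzhenzher \cite{Dzh}]\label{t:dzh}
Given $m\geq n+1$, $C,\delta_0>0$ and $0<\gamma<1/m$, some piecewise linear inner matrix has the following property. Each $f\in C(X)$ admits a piecewise linear $\frac{2\norm f}{\delta_0(m-n)}$-Lipschitz function $g$ with $\norm g\leq\frac{\norm f}{m-n}$ and
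\[
\norm{f-T_tg}\leq\omega_f(\gamma(m-1))+\frac{n}{m-n}\norm f
\quad\text{for all}\quad t\in[-C,C]^m.
\]
\end{theorem}

Our first theorem has the same order of quantifiers, and the last term is gone.

\begin{theorem}\label{t:blind}
Let $m\geq\min\{2n+1,3^{n-1}\}$, $C,\delta_0>0$ and $0<\gamma\leq1$.\\
There is a piecewise linear inner matrix $\phi\colon[0,1]\to\R^{n\times m}$ such that\\
every $f\in C(X)$ admits a piecewise linear $\frac{\norm f}{\delta_0}$-Lipschitz outer function $g$ with
\begin{equation}\label{eq:blind}
\norm{f-T_tg}\leq\omega_f(\gamma)\quad\text{for all}\quad t\in[-C,C]^m.
\end{equation}
More precisely, there are two constructions.
\begin{itemize}
\item[(a)] For $m\geq2n+1$, one can have $\norm g\leq\frac{\norm f}{m-2n}$.
\item[(b)] For $m\geq3^{n-1}$, one can have $\norm g\leq\norm f$ and $0\leq\Phi_i\leq c_n(C+\delta_0)\gamma^{-n}$, where $c_n$ depends only on $n$.
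\end{itemize}
The order $C\gamma^{-n}$ of the range is optimal, whatever the number of summands:
\begin{itemize}
\item[(c)] For any $m\geq1$, $R>0$ and any functions $\Phi_1,\ldots,\Phi_m\colon X\to[0,R]$, there is a $1$-Lipschitz function $f$ such that, for every $g\colon\R\to\R$,
\[
\sup_{t\in[-C,C]^m}\norm{f-T_tg}\geq\norm f\geq\frac12\left\lceil\frac{R}{2C}\right\rceil^{-1/n}.
\]
\end{itemize}
\end{theorem}

By (c), an outer function independent of $t$ can never give exactness for all $f$. Moreover, if $\phi$ is fixed and $C$ is large, then for some $f\neq0$ it does no better than $g=0$. So both questions of \cite{Dzh} lead to the setting of Theorem~\ref{t:df}, where $g$ may depend on $t$. There the whole group of translations can be withstood, except at a bounded number of points.

\begin{theorem}\label{t:all}
Let $m\geq2n+1$.\\
There are an inner matrix $\phi\colon[0,1]\to[0,1]^{n\times m}$ with strictly increasing entries and a constant $c=c(n,m)$ such that\\
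every $t\in\R^m$ has an exceptional set $E_t\subset X$ of at most $\frac{2(m-1)}{m-2n}\leq4n$ points with the following property.\\
If $f\in C(X)$ and the equation $f=T_tg$ can be satisfied on $E_t$ (for instance, if $f$ is constant on $E_t$), then
\[
f=T_tg\quad\text{on the whole of }X
\]
for some uniformly continuous $g$ with $\norm g\leq c\norm f$. Furthermore:
\begin{itemize}
\item[(a)] $E_t$ is empty for Lebesgue almost every $t$.
\item[(b)] If $m\geq4n$, then for every $t$ either $E_t$ is empty, or $E_t=\{x,y\}$ with $x\neq y$, where the lists $(\Phi_i(x)+t_i)_i$ and $(\Phi_i(y)+t_i)_i$ differ by a permutation. In the latter case, $f$ is representable if and only if $f(x)=f(y)$.
\end{itemize}
\end{theorem}

No inner matrix avoids exceptional sets for all $t$. The last theorem finds the exact size of the translations at which they become unavoidable.

\begin{theorem}\label{t:threshold}
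Let $C,R>0$.
\begin{itemize}
\item[(a)] Let $R>2(n-1)C$ and $m\geq5n-1$. There is an inner matrix with entries in $[0,R/n]$, and hence hidden sums in $[0,R]$, such that every $f\in C(X)$ admits uniformly continuous functions $g_t$ with
\[
f=T_tg_t\quad\text{for all}\quad t\in[-C,C]^m.
\]
The map $t\mapsto g_t$ is continuous in the sup-norm, and $\norm{g_t}\leq c'(n,m)\norm f$.
\item[(b)] Let $R\leq2(n-1)C$. For any $m\geq1$ and any continuous $\Phi_1,\ldots,\Phi_m\colon X\to[0,R]$, there are $t\in[-C,C]^m$ and points $x\neq y$ such that $(T_tg)(x)=(T_tg)(y)$ for every $g\colon\R\to\R$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{t:all}}\label{s:all}

We first construct $\phi$. We then show that a translation can create at most $m-1$ collisions between the values of the hidden sums on the red solids defined below. Finally, we turn this into an estimate for measures and apply duality.

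Let $q$ be a positive integer. The \emph{red segments} of rank $i\in[m]$ are the connected components of
\[
[0,1]\setminus\bigcup_{k\equiv i\ (\mathrm{mod}\ m)}\left(\frac kq,\frac{k+1}q\right).
\]
A \emph{red solid} $S$ of rank $\rk S=i$ is a product of $n$ red segments of rank $i$. Solids of different ranks are always counted as different, and $P_q$ denotes the total number of solids. Solids of one rank are disjoint, and all solids have diameter less than $m/q$. A point of $[0,1]$ is deleted for at most one rank. Hence every $x\in X$ lies in solids of at least $m-n$ ranks.

Call an inner matrix \emph{$q$-tame} if there are open intervals $J_S\supset\Phi_{\rk S}(S)$, one for each solid, with midpoints $a_S$ and total length $\ell<1/(qP_q)$, such that
\begin{equation}\label{eq:tame}
\abs{\sum_{k=1}^r\bigl(a_{S_k}-a_{S_k'}\bigr)}>m\ell
\end{equation}
whenever $r\geq1$, the ranks $i_1,\ldots,i_r$ are distinct, and $S_k\neq S_k'$ are solids of rank $i_k$.

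\begin{lemma}\label{l:tame}
Some inner matrix $\phi\colon[0,1]\to[0,1]^{n\times m}$ with strictly increasing entries is $q$-tame for infinitely many $q$.
\end{lemma}

\begin{proof}
The inner matrices with non-decreasing entries in $[0,1]$ form a complete metric space. Let $U_p$ consist of those that are $q$-tame for some $q\geq p$. This set is open, because the solids are compact and so the same intervals $J_S$ serve all nearby matrices.

To prove that $U_p$ is dense, it suffices to approximate a matrix $\phi^0$ with strictly increasing entries in $(0,1)$. Take a large $q\geq p$. Make $\phi_{j,i}$ constant on each red segment of rank $i$, with a value close to that of $\phi^0_{j,i}$ at the left end of the segment, and linear between these segments. Choose the constants in $(0,1)$, increasing from left to right for each $(j,i)$, and all together linearly independent over $\mathbb Q$. Then $\phi$ is as close to $\phi^0$ as we wish, and $\Phi_{\rk S}$ has a constant value $a_S$ on $S$. The difference $a_{S_k}-a_{S_k'}$ is a non-trivial integer combination of the constants chosen for rank $i_k$. So the finitely many sums in \eqref{eq:tame} are non-zero, and short enough intervals $J_S$ show that $\phi\in U_p$.

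For rational $u<v$, the condition $\phi_{j,i}(u)<\phi_{j,i}(v)$ is also open and dense. The Baire category theorem finishes the proof.
\end{proof}

Fix this $\phi$. In the rest of the section, $q$ runs only through the values for which $\phi$ is $q$-tame, and the intervals $J_S$ are fixed for each such $q$.

Given $t\in\R^m$ and $q$, call the connected components of $\bigcup_S(J_S+t_{\rk S})$ \emph{clusters}. Each cluster is an interval of length at most $\ell$. A solid $S$ \emph{belongs} to the cluster that contains $J_S+t_{\rk S}$.

\begin{lemma}\label{l:forest}
For every $t$ and $q$, any $k$ solids belong to at least $k-(m-1)$ different clusters.
\end{lemma}

\begin{proof}
Form a bipartite multigraph whose vertices are the $m$ ranks and the clusters in question. Each of the $k$ solids is an edge joining its rank to its cluster. Suppose that there is a cycle, possibly a double edge. It visits distinct ranks $i_1,\ldots,i_r$, entering $i_l$ by an edge $S_l'$ and leaving it by an edge $S_l\neq S_l'$. The solids $S_l$ and $S'_{l+1}$ belong to one cluster, with indices taken modulo $r$. The translations cancel around the cycle:
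\[
\abs{\sum_{l=1}^r\bigl(a_{S_l}-a_{S'_l}\bigr)}
=\abs{\sum_{l=1}^r\Bigl((a_{S_l}+t_{i_l})-(a_{S'_{l+1}}+t_{i_{l+1}})\Bigr)}\leq r\ell\leq m\ell.
\]
This contradicts \eqref{eq:tame}. So the graph is a forest, and it has at least $k+1$ vertices.
\end{proof}

Call $t$ \emph{regular} if, for infinitely many $q$, the intervals $J_S+t_{\rk S}$ are pairwise disjoint.

\begin{lemma}\label{l:regular}
Almost every $t\in\R^m$ is regular.
\end{lemma}

\begin{proof}
Intervals of the same rank are disjoint by \eqref{eq:tame} with $r=1$. If $S,S'$ have ranks $i\neq i'$, their translated intervals meet only when $t_i-t_{i'}$ lies in a certain interval of length $\abs{J_S}+\abs{J_{S'}}$. Hence the set $B_q$ of those $t$ for which some two intervals meet has measure at most $P_q\ell<1/q$ in each axis-parallel unit cube. The non-regular translations form the set $\bigcup_p\bigcap_{q\geq p}B_q$, which is therefore null.
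\end{proof}

Regard $T_t$ as an operator $C_0(\R)\to C(X)$, where $C_0(\R)$ consists of the continuous functions vanishing at infinity. Its adjoint sends a finite signed Borel measure $\mu$ on $X$ to the sum of push-forwards
\[
T_t^*\mu=\sum_{i=1}^m(\Phi_i+t_i)_*\mu.
\]

\begin{lemma}\label{l:key}
Let $t\in\R^m$, $s\geq0$, and let $A\subset X$ consist of $N$ points. Suppose that $\abs{\mu\{z\}}\geq s$ for $z\in A$ and $\abs{\mu\{z\}}\leq s$ for $z\notin A$. Let $\nu$ be the restriction of $\mu$ to $X\setminus A$. Then
\begin{equation}\label{eq:key}
\norm{T_t^*\mu}\geq(m-2n)\bigl(Ns+\norm\nu\bigr)-2(m-1)s.
\end{equation}
If $t$ is regular, then every $\mu$ satisfies
\begin{equation}\label{eq:regular}
\norm{T_t^*\mu}\geq(m-2n)\norm\mu.
\end{equation}
\end{lemma}

\begin{proof}
Fix $s'>s$ and let $q\to\infty$. Denote by $\Scal$ the set of solids that miss $A$.

\emph{Masses of solids.} Every point has a neighbourhood of $\abs\nu$-measure less than $s'$. By the Lebesgue number lemma, $\abs{\nu(S)}<s'$ for all solids once $q$ is large. The solids that meet $A$ lie in the $(m/q)$-neighbourhood of $A$, whose $\abs\nu$-measure tends to zero. Since every point lies in at least $m-n$ and at most $m$ solids,
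\begin{equation}\label{eq:cover}
\sum_{S\in\Scal}\abs\nu(S)\geq(m-n)\norm\nu-o(1).
\end{equation}
Let $\sigma:=d\nu/d\abs\nu$. Given $\varepsilon>0$, take a continuous $h\colon X\to[-1,1]$ with $\int\abs{\sigma-h}\,d\abs\nu<\varepsilon$. For any point $p\in S$,
\[
\abs\nu(S)-\abs{\nu(S)}\leq\abs\nu(S)-h(p)\nu(S)\leq\int_S\abs{\sigma-h}\,d\abs\nu+\omega_h(m/q)\abs\nu(S).
\]
The right-hand sides sum to at most $m\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, \eqref{eq:cover} gives
\begin{equation}\label{eq:mass}
\sum_{S\in\Scal}\abs{\nu(S)}\geq(m-n)\norm\nu-o(1).
\end{equation}

\emph{Pieces.} Write $T_t^*\mu$ as a remainder $\rho$ plus the following \emph{pieces}:
\[
\mu\{z\}\,\delta_{\Phi_i(z)+t_i}\quad(z\in A,\ i\in[m]),
\qquad\qquad
(\Phi_i+t_i)_*(\nu|_S)\quad(S\in\Scal,\ i=\rk S).
\]
By \eqref{eq:cover},
\begin{equation}\label{eq:rest}
\norm\rho\leq m\norm\nu-\sum_{S\in\Scal}\abs\nu(S)\leq n\norm\nu+o(1).
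\end{equation}
Partition $\R$ into \emph{cells}: the clusters, and the single points outside them. Assign the piece $(z,i)$ to the cell containing $\Phi_i(z)+t_i$, and the piece $S$ to the cluster of $S$. Every piece is concentrated on its cell.

For all but at most $nN$ pieces $(z,i)$, the point $z$ lies in a solid of rank $i$, and the cell of the piece is the cluster of that solid. For large $q$, no solid contains two points of $A$, so these solids are distinct. None of them is in $\Scal$. Thus all pieces, with at most $nN$ exceptions, correspond to distinct solids. By Lemma~\ref{l:forest},
\begin{equation}\label{eq:excess}
\#\{\text{pieces}\}-\#\{\text{occupied cells}\}\leq m-1+nN.
\end{equation}

\emph{Cancellation in a cell.} Let the pieces assigned to one cell have total signed masses $w_1,\ldots,w_k$, and put $u_l:=\min\{\abs{w_l},s'\}$. The function $w\mapsto\min\{\abs w,s'\}$ is even and subadditive, so
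\[
\abs{w_1+\ldots+w_k}\geq u_1-u_2-\ldots-u_k\geq u_1+\ldots+u_k-2(k-1)s'.
\]
Here $u_l\geq s$ for a piece $(z,i)$, and $u_l=\abs{\nu(S)}$ for a piece $S$. Summing over the occupied cells and using \eqref{eq:excess}, we get
\[
\norm{T_t^*\mu}\geq mNs+\sum_{S\in\Scal}\abs{\nu(S)}-2(m-1+nN)s'-\norm\rho.
\]
Insert \eqref{eq:mass} and \eqref{eq:rest}, let $q\to\infty$, and then let $s'\to s$. This proves \eqref{eq:key}.

For a regular $t$, take $A=\varnothing$ and use only those $q$ for which the translated intervals are disjoint. Each cell then holds at most one piece, so $\norm{T_t^*\mu}\geq\sum_S\abs{\mu(S)}-\norm\rho$. Now \eqref{eq:mass} and \eqref{eq:rest}, which do not involve $s$, give \eqref{eq:regular}.
\end{proof}

Put $N_0:=\bigl\lfloor\frac{2(m-1)}{m-2n}\bigr\rfloor$. Since $\frac{2(m-1)}{m-2n}=2+\frac{4n-2}{m-2n}$, we have $N_0\leq4n$, and $N_0\leq3$ for $m\geq4n$. Let $Z_t:=\ker T_t^*$, and define $E_t$ as the union of the supports of all measures in $Z_t$.

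\begin{lemma}\label{l:kernel}
The set $E_t$ has at most $N_0$ points and is the support of one measure from $Z_t$. There is a constant $c_0=c_0(n,m)$ such that $\dist(\mu,Z_t)\leq c_0\norm{T_t^*\mu}$ for all $\mu$ and $t$.
\end{lemma}

\begin{proof}
Given $\mu$, let $A$ consist of $N=N_0+1$ points with the largest values of $\abs{\mu\{z\}}$ (zero values are allowed), and let $s$ be the least of these values. The integer $(m-2n)N-2(m-1)$ is positive, so \eqref{eq:key} gives $\norm{T_t^*\mu}\geq s+\norm\nu$. Remove a lightest point from $A$, and let $\mu'$ be the restriction of $\mu$ to the remaining $N_0$ points. Then
\begin{equation}\label{eq:sparse}
\norm{\mu-\mu'}=s+\norm\nu\leq\norm{T_t^*\mu}.
\end{equation}
In particular, every measure in $Z_t$ is supported on at most $N_0$ points. The support of a generic linear combination of finitely many such measures is the union of their supports. This proves the first assertion.

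On the measures carried by a given set of $N_0$ points, $T_t^*$ acts between $\ell_1$-spaces by a matrix with $N_0$ columns, at most $mN_0$ non-zero rows, and entries in $\{0,\ldots,m\}$. There are finitely many such matrices. Hence $\dist(\mu',Z_t)\leq\kappa\norm{T_t^*\mu'}$ with $\kappa=\kappa(n,m)$. Since $\norm{T_t^*}\leq m$, inequality \eqref{eq:sparse} gives $\norm{T_t^*\mu'}\leq(m+1)\norm{T_t^*\mu}$. So we may take $c_0:=1+\kappa(m+1)$.
\end{proof}

We use the following standard fact \cite[Theorem~4.13]{Rudin}.
\begin{itemize}
\item[$(*)$] If a bounded operator $T\colon U\to Y$ between Banach spaces satisfies $\norm{y^*}\leq b\norm{T^*y^*}$ for all $y^*\in Y^*$, then the image of the open ball of radius $b$ in $U$ contains the open unit ball of $Y$.
\end{itemize}
Let $Y:=\{f\in C(X):\int f\,d\mu=0\text{ for all }\mu\in Z_t\}$. The operator $T_t$ takes values in $Y$. As $Z_t$ is finite-dimensional, $Y^*$ is isometric to $C(X)^*/Z_t$. By Lemma~\ref{l:kernel} and $(*)$, every $f\in Y$ equals $T_tg$ for some $g\in C_0(\R)$ with $\norm g\leq2c_0\norm f$.

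Suppose that $f\in C(X)$ agrees on $E_t$ with $T_tg_0$, where $g_0$ is any function. For $\mu\in Z_t$ we have $\int f\,d\mu=\int g_0\,d(T_t^*\mu)=0$, both integrals being finite sums. So $f\in Y$, which proves the main assertion with $c:=2c_0$. Assertion (a) follows from Lemma~\ref{l:regular} and \eqref{eq:regular}.

It remains to prove (b). Let $m\geq4n$, so that $E_t$ has at most three points, and take $\mu\in Z_t$ with support $E_t$. We have $m\mu(X)=(T_t^*\mu)(\R)=0$, so $E_t$ is not a single point.

Suppose that $E_t$ has three points. For large $q$, they lie in at least $3(m-n)$ different solids. By Lemma~\ref{l:forest}, the $3m$ numbers $\Phi_i(z)+t_i$, $z\in E_t$, take at least $2m-3n+1>m$ different values. So some value is taken only once or twice. The mass of $T_t^*\mu$ at this value is $\mu\{z\}$, or $2\mu\{z\}$, or $\mu\{z\}+\mu\{z'\}=-\mu\{z''\}$, where $E_t=\{z,z',z''\}$. None of these is zero, which is a contradiction.

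Hence a non-empty $E_t$ is a pair $\{x,y\}$, and $T_t^*\delta_x=T_t^*\delta_y$. This says that the two lists differ by a permutation. So the condition $f(x)=f(y)$ is necessary, and it is sufficient by the main assertion.\qed

\section{Proof of Theorem~\ref{t:threshold}}\label{s:threshold}

\subsection*{Part (a)}
We place a scaled copy of the layer from Theorem~\ref{t:all} near $0$, and add $n-1$ hidden sums that separate its exceptional pair.

Put $M:=m-n+1\geq4n$. Let $\psi$ be the matrix of Theorem~\ref{t:all} with $M$ columns, and let $\Psi_i$ be its hidden sums. Choose $\eta>0$ so small that $D:=2C+2\eta$ satisfies $(n-1)D+\eta\leq R$. For $i\in[M]$ and $k\in[n-1]$, define
\[
\phi_{j,i}:=\frac\eta n\psi_{j,i},\qquad
\phi_{j,M+k}(u):=\begin{cases}(kD+\eta u)/n,&j=k,\\ kD/n,&j\neq k.\end{cases}
\]
All entries lie in $[0,R/n]$. The windows $W_k:=[kD-C,\,kD+C+\eta]$, $0\leq k<n$, are pairwise disjoint.

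Fix $t\in[-C,C]^m$ and put $\tau_i:=nt_i/\eta$ for $i\in[M]$. The first $M$ translated sums lie in $W_0$, while $\Phi_{M+k}(x)+t_{M+k}=kD+\eta x_k/n+t_{M+k}$ lies in $W_k$. We may prescribe $g$ on each window separately. Therefore any function
\[
\sum_{i=1}^M h_0\bigl(\Psi_i(x)+\tau_i\bigr)+\sum_{k=1}^{n-1}h_k(x_k)
\]
with bounded continuous $h_0,\ldots,h_{n-1}$ equals $T_tg$ for some $g\in C_0(\R)$ with $\norm g\leq\max_k\norm{h_k}$.

Let $f\in C(X)$. If $E_\tau$ is empty, the first sum alone represents $f$. Otherwise $E_\tau=\{x,y\}$, and Theorem~\ref{t:all}(b) gives $\sum_i\Psi_i(x)=\sum_i\Psi_i(y)$. The function $\sum_i\Psi_i$ is strictly increasing in the last coordinate, so $x_k\neq y_k$ for some $k<n$. Choose $h_k$ with
\[
h_k(x_k)=f(x),\qquad h_k(y_k)=f(y),\qquad\norm{h_k}\leq\norm f.
\]
The function $z\mapsto f(z)-h_k(z_k)$ vanishes on $E_\tau$, so the first sum represents it. In both cases $f=T_tg$ with $\norm g\leq c_1\norm f$, where $c_1:=\max\{1,2c(n,M)\}$.

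We now arrange continuity in $t$. Let $F\neq0$ be a continuous function on $X\times[-C,C]^m$. For each $t^0$, take $g\in C_0(\R)$ with $T_{t^0}g=F(\cdot,t^0)$ and $\norm g\leq c_1\norm F$. By uniform continuity, $\norm{F(\cdot,t)-T_tg}\leq\norm F/2$ for $t$ near $t^0$. A finite partition of unity on $[-C,C]^m$ glues these functions into a continuous family $g_t$ with
\[
\norm{g_t}\leq c_1\norm F,\qquad\norm{F(\cdot,t)-T_tg_t}\leq\norm F/2\qquad\text{for all }t.
\]
Start from $F(x,t)=f(x)$, apply this step to the successive remainders, and sum the uniformly convergent series. This proves (a) with $c':=2c_1$.\qed

\subsection*{Part (b)}
The adversary splits the hidden sums into $n-1$ groups and makes the values in each group at $y$ a cyclic shift of those at $x$.

Let $V_k:=(2(k-1)C,\,2kC)$ for $k\in[n-1]$. If $\Phi_i$ is not constant on an open ball, then the image of the ball is a non-degenerate interval in $[0,2(n-1)C]$, and so $\Phi_i$ maps some smaller ball into one $V_k$. Treating $i=1,\ldots,m$ in turn, we find an open ball $B\subset X$ and disjoint, possibly empty, sets $I_1,\ldots,I_{n-1}\subset[m]$ such that $\Phi_i(B)\subset V_k$ for $i\in I_k$, and all other $\Phi_i$ are constant on $B$. After shrinking $B$ about its centre, we have, for some $\eta>0$,
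\[
\abs{\Phi_i(x)-(2k-1)C}\leq C-m\eta,\qquad\abs{\Phi_i(x)-\Phi_i(y)}\leq\eta
\qquad(i\in I_k,\ x,y\in B).
\]
By the Borsuk--Ulam theorem, a continuous map $B\to\R^{n-1}$ is not injective. So there are $x\neq y$ in $B$ with
\[
\sum_{i\in I_k}\Phi_i(x)=\sum_{i\in I_k}\Phi_i(y)\quad\text{for all }k\in[n-1].
\]
For each group $I_k=\{i_1,\ldots,i_r\}$, put
\[
z_0:=(2k-1)C,\qquad z_l:=z_{l-1}+\Phi_{i_l}(y)-\Phi_{i_l}(x),\qquad t_{i_l}:=z_{l-1}-\Phi_{i_l}(x)\qquad(l\in[r]).
\]
Then $z_r=z_0$ and $\abs{t_{i_l}}\leq(l-1)\eta+C-m\eta\leq C$. The translated sums of this group equal $z_0,\ldots,z_{r-1}$ at $x$ and $z_1,\ldots,z_r$ at $y$. Put $t_i:=0$ for the remaining indices. Then $(T_tg)(x)$ and $(T_tg)(y)$ consist of the same summands.\qed

\section{Proof of Theorem~\ref{t:blind}}\label{s:blind}

Both constructions begin by smoothing the target. Put $Q:=\lceil2/\gamma\rceil\leq3/\gamma$. Divide $X$ into $Q^n$ equal cubes, and divide each cube into $n!$ simplices according to the order of its local coordinates. Let $V$ be the finite-dimensional space of continuous functions that are affine on every simplex.

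\begin{lemma}\label{l:smooth}
For $f\in C(X)$, put $L:=nQ\,\omega_f(\gamma)$. There is an $L$-Lipschitz function $\tilde f\in V$ with $\lVert\tilde f\rVert\leq\norm f$ and $\lVert f-\tilde f\rVert\leq\omega_f(\gamma)/2$.
\end{lemma}

\begin{proof}
For a vertex $v$, let $\tilde f(v)$ be the midpoint of the range of $f$ on $\{x\in X:\abs{x-v}_\infty\leq1/Q\}$. This set has diameter at most $\gamma$, so $\lvert f(x)-\tilde f(v)\rvert\leq\omega_f(\gamma)/2$ on it. Taking convex combinations over the vertices of a simplex gives both norm bounds. The values of $\tilde f$ at adjacent vertices differ by at most $\omega_f(\gamma)$. Each simplex has an edge of length $1/Q$ parallel to each axis, so all partial derivatives of $\tilde f$ are bounded by $Q\,\omega_f(\gamma)$.
\end{proof}

To prove \eqref{eq:blind}, it is now enough to achieve
\begin{equation}\label{eq:goal}
\lVert\tilde f-T_tg\rVert\leq\frac{L}{2nQ}\quad\text{for all}\quad t\in[-C,C]^m.
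\end{equation}

\subsection*{Part (a)}
Let $\psi$ be the matrix of Lemma~\ref{l:tame}, with hidden sums $\Psi_i$, and let $\tau$ be a regular translation for it. Put $\varepsilon:=1/(3nQ)$. By \eqref{eq:regular} and $(*)$, every function in the open unit ball of $C(X)$ equals $\sum_ih(\Psi_i+\tau_i)$ for some $h\in C_0(\R)$ with $\norm h<1/(m-2n)$.

The unit sphere of $V$ is compact. So there are finitely many piecewise linear functions $h_k$, with compact supports and norms at most $1/(m-2n)$, such that each $v$ in this sphere satisfies
\[
\Bigl\lVert v-\sum_{i=1}^mh_k(\Psi_i+\tau_i)\Bigr\rVert<\varepsilon
\]
for some $k$. Let $B>0$ be a common Lipschitz constant of the $h_k$. Replace $\psi$ by a piecewise linear matrix so close to it that the same inequalities hold with $2\varepsilon$. Define
\[
\Lambda:=B\max\{\delta_0,\,mC/\varepsilon\},\qquad\phi_{j,i}:=\Lambda\left(\psi_{j,i}+\frac{\tau_i}{n}\right).
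\]

Given $f$, write $\tilde f=\alpha+\beta v$, where $\alpha$ is the midpoint of the range of $\tilde f$, $\beta\geq0$, and $v$ lies in the unit sphere of $V$. Then $\abs\alpha+\beta\leq\norm f$ and $\beta\leq L/2$. Take the index $k$ corresponding to $v$, and put
\[
g(y):=\frac\alpha m+\beta\,h_k(y/\Lambda).
\]
We have $\norm g\leq\norm f/(m-2n)$, and $g$ is Lipschitz with constant $\beta B/\Lambda\leq\norm f/\delta_0$. Finally,
\[
\lVert\tilde f-T_tg\rVert\leq\beta\left(2\varepsilon+\frac{mBC}{\Lambda}\right)\leq3\varepsilon\beta\leq\frac{L}{2nQ}.
\]
This is \eqref{eq:goal}.\qed

\subsection*{Part (b)}
Here the outer function reads a periodic extension of $\tilde f$ along lines that wind around the torus. Whenever a hidden sum passes from one winding to the next, its unwanted values are cancelled by another summand.

Write $\{u\}:=u-\lfloor u\rfloor$, and define the continuous piecewise linear functions
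\[
p_1(u):=\lfloor u\rfloor+\max\bigl(0,2\{u\}-1\bigr),\qquad
p_2(u):=\lfloor u\rfloor+\min\bigl(2\{u\},1\bigr),\qquad
p_3(u):=2u.
\]
Put $(d_1,d_2,d_3):=(1,1,2)$ and $(\sigma_1,\sigma_2,\sigma_3):=(1,1,-1)$. Note that $\abs{p_a(u)/d_a-u}\leq1/2$ for $a\in[3]$. We have $p_1+p_2=p_3$, and for every $u$ at least one of $p_1(u),p_2(u)$ is an integer. Hence every $1$-periodic function $H$ satisfies
\begin{equation}\label{eq:three}
\sum_{a=1}^3\sigma_aH\bigl(p_a(u)+y\bigr)=H(y)\quad\text{for all }u,y\in\R.
\end{equation}

Let $K:=4\cdot3^nnQ$. For a word $w=(w_1,\ldots,w_{n-1})\in[3]^{n-1}$ and $x\in X$, define $y_j=y_j^w(x)$ by
\[
y_n:=\frac{x_n}2,\qquad y_j:=\frac{p_{w_j}(Kx_j/2)+y_{j+1}}{Kd_{w_j}}\qquad(j=n-1,\ldots,1).
\]
Downward induction shows that
\begin{equation}\label{eq:y}
0\leq y_j\leq1,\qquad\abs{y_j-\frac{x_j}2}\leq\frac3{2K}.
\end{equation}
Define also the integers $D_1:=1$ and $D_{j+1}:=Kd_{w_j}D_j$. Then
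\[
y_1^w(x)=\sum_{j=1}^{n-1}\frac{p_{w_j}(Kx_j/2)}{D_{j+1}}+\frac{x_n}{2D_n}
\]
is a sum of piecewise linear functions of the single coordinates, and it does not depend on $f$.

Given $f$, put
\[
F(\theta_1,\ldots,\theta_n):=\tilde f\bigl(2\dist(\theta_1,\Z),\ldots,2\dist(\theta_n,\Z)\bigr).
\]
This function is $2L$-Lipschitz and $1$-periodic in each variable, and $F(x/2)=\tilde f(x)$ for $x\in X$. For each word $w$, define the piecewise linear function
\[
G_w(y):=\sigma_{w_1}\cdots\sigma_{w_{n-1}}\,F(D_1y,\ldots,D_ny).
\]

\begin{lemma}\label{l:wind}
For every $x\in X$,
\[
\Bigl\lvert\tilde f(x)-\sum_wG_w\bigl(y_1^w(x)\bigr)\Bigr\rvert\leq\frac{3^{n+1}L}{2K}.
\]
\end{lemma}

\begin{proof}
The number $y_j$ and the ratios $D_l/D_j$, $l\geq j$, depend on the word only through $w_j,\ldots,w_{n-1}$. So for $j\in[n]$ we may define
\[
\Sigma_j:=\sum_{w_j,\ldots,w_{n-1}}\sigma_{w_j}\cdots\sigma_{w_{n-1}}\,
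F\left(\frac{x_1}2,\ldots,\frac{x_{j-1}}2,\;y_j,\;\frac{D_{j+1}}{D_j}y_j,\ldots,\frac{D_n}{D_j}y_j\right).
\]
Then $\Sigma_1$ is the sum in the statement, and $\Sigma_n=\tilde f(x)$.

Let $j<n$. In each of the $3^{n-j}$ terms of $\Sigma_j$, replace the $j$th argument of $F$ by $x_j/2$ and leave the other arguments as they are. By \eqref{eq:y}, each term changes by at most $3L/K$. Since $(D_{j+1}/D_j)y_j=p_{w_j}(Kx_j/2)+y_{j+1}$, the new value of $F$ is $H\bigl(p_{w_j}(Kx_j/2)+y_{j+1}\bigr)$, where
\[
H(z):=F\left(\frac{x_1}2,\ldots,\frac{x_j}2,\;z,\;\frac{D_{j+2}}{D_{j+1}}z,\ldots,\frac{D_n}{D_{j+1}}z\right).
\]
The function $H$ is $1$-periodic, because the ratios are integers. Neither $H$ nor $y_{j+1}$ depends on $w_j$. Summing over $w_j$ by \eqref{eq:three}, we see that the modified sum equals $\Sigma_{j+1}$. Thus $\abs{\Sigma_j-\Sigma_{j+1}}\leq3^{n-j+1}L/K$, and summation over $j$ proves the lemma.
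\end{proof}

Put $\Lambda:=(C+\delta_0)(2K)^n$ and number the words by $i\in[3^{n-1}]$. For the $i$th word $w$, define
\[
\Phi_i(x):=\Lambda\bigl(3i+y_1^w(x)\bigr),\qquad
g(3i\Lambda+z):=G_w(z/\Lambda)\quad\text{for }z\in[-C,\Lambda+C].
\]
For $i>3^{n-1}$, put $\Phi_i:=0$, and let $g:=0$ on $[-C,C]$. Extend $g$ linearly between these windows, and by constants on the two remaining rays. Then $\norm g\leq\norm f$.

The function $G_w$ is $2L(2K)^{n-1}$-Lipschitz. So the slope of $g$ inside a window is at most $\frac{L}{K(C+\delta_0)}$ in absolute value. This does not exceed $\norm f/\delta_0$, since $L/K=\omega_f(\gamma)/(4\cdot3^n)$. The windows are at least $2\Lambda-2C\geq2\delta_0$ apart, so $g$ is $\frac{\norm f}{\delta_0}$-Lipschitz on the whole line.

A translation $t\in[-C,C]^m$ keeps each hidden sum in its window. It changes each of the first $3^{n-1}$ summands by at most $L/K$, and the other summands stay zero. By Lemma~\ref{l:wind},
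\[
\lVert\tilde f-T_tg\rVert\leq\left(\frac{3^{n+1}}2+3^{n-1}\right)\frac LK\leq\frac{2\cdot3^nL}{K}=\frac{L}{2nQ},
\]
which is \eqref{eq:goal}. Finally, $0\leq\Phi_i\leq(3^n+1)\Lambda$, so we may take $c_n:=(3^n+1)(24\cdot3^nn)^n$.\qed

\subsection*{Part (c)}
Put $N:=\lceil R/(2C)\rceil$ and $k:=\lfloor N^{1/n}\rfloor$. The grid $\Gamma:=\{0,\frac1k,\ldots,1\}^n$ has more than $N$ points. For each $x\in\Gamma$, choose $t(x)\in[-C,C]^m$ that moves every $\Phi_i(x)$ to one of the points $C,3C,\ldots,(2N-1)C$. The vector $\bigl((T_{t(x)}g)(x)\bigr)_{x\in\Gamma}$ depends linearly on the values of $g$ at these $N$ points. So there are weights $\mu_x$ with $\sum_{x\in\Gamma}\abs{\mu_x}=1$ and
\[
\sum_{x\in\Gamma}\mu_x\,(T_{t(x)}g)(x)=0\quad\text{for every }g.
\]
The function $x\mapsto\operatorname{sign}(\mu_x)/(2k)$ is $1$-Lipschitz on $\Gamma$. Extend it to a $1$-Lipschitz function $f$ on $X$ with $\norm f=1/(2k)$. For every $g$,
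\[
\max_{x\in\Gamma}\abs{f(x)-(T_{t(x)}g)(x)}\geq\sum_{x\in\Gamma}\mu_xf(x)=\frac1{2k}\geq\frac12N^{-1/n}.
\]
This proves (c).\qed

\section{Discussion of the results}\label{s:discuss}

Theorem~\ref{t:blind}(a) implies Theorem~\ref{t:dzh}, including its bounds on $g$. For $m\geq2n+1$, apply it with $\gamma(m-1)$ and $\delta_0(m-n)/2$ in place of $\gamma$ and $\delta_0$, and multiply $g$ by $\frac{m-2n}{m-n}$. For $m\leq2n$, Theorem~\ref{t:dzh} holds with $g=0$. Part (a) is essentially a rescaling of KART, and it gives no control of the range. The construction of \cite{Dzh} has a range of the right order in $\gamma$, but keeps the term $\frac n{m-n}\norm f$. Part (b) has both advantages, with a number of summands that does not depend on the accuracy. By (c), the bound \eqref{eq:blind} forces $\lceil R/(2C)\rceil\geq(2\gamma)^{-n}$, so the growth of the range with $C$ noted in \cite{Dzh} is unavoidable.

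Theorem~\ref{t:all} needs no bound on the translation and keeps the classical width and range. It shows that, for every $t$, the representable functions form a closed subspace of $C(X)$ of codimension less than $4n$, and of codimension at most one if $m\geq4n$. By Theorem~\ref{t:threshold}(b), codimension one is the best possible at any width. Multiplying by a cut-off function, we also see that \emph{every} $f\in C(X)$ is represented exactly outside any prescribed neighbourhood of $E_t$.

If $R>4nC$, exactness for known bounded translations follows at once from KART, by placing $2n+1$ hidden sums in windows that the adversary cannot make overlap. The content of Theorem~\ref{t:threshold} is that $n$ windows suffice and fewer never do. For entries in $[0,1]$ and $m\geq5n-1$, it says that all translations from $[-C,C]^m$ can be withstood if and only if $C<\frac{n}{2(n-1)}$. Part (b) shows that Theorem~\ref{t:df} does not extend to $H=[-1,1]^{2n+1}$. Below the threshold, the family $\{g_t\}$ is compact in the sup-norm and hence equicontinuous; the lack of such equicontinuity was the obstacle in \cite{DF}.

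Several ingredients are borrowed. The red solids go back to Kolmogorov, and their name to \cite{DF,Dzh}. The category argument follows \cite{Kahane,Hedberg}. Duality with measures is used as in \cite{Sternfeld85,Dzh-disc}, and separated windows with a positional code appear in \cite{Dzh}. Bounding an $\ell_1$-norm from below by counting collisions is familiar from expander matrices \cite{BGIKS}. Reading a periodic function along the line $(y,Ky,K^2y,\ldots)$ is the classical Kronecker substitution. After the rounding step, the proof of Theorem~\ref{t:blind}(c) is the standard lower bound for the widths of a Lipschitz class; see \cite{LGM}. The steps added here are the acyclicity of collisions (Lemma~\ref{l:forest}), the truncated estimate \eqref{eq:key}, the cyclic attack of Section~\ref{s:threshold}, and the use of the cancellation \eqref{eq:three}.

\section{Conclusion and further research}\label{s:concl}

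For an unknown translation bounded by $C$, a number of summands depending only on $n$ gives the error $\omega_f(\gamma)$ with the optimal range, of order $C\gamma^{-n}$. For a known translation, exact representation of all continuous functions is possible precisely when the range may exceed $2(n-1)C$. Without any bound on the translation, it fails only because of a bounded number of points.

We do not claim that the widths $3^{n-1}$, $4n$ and $5n-1$ are optimal. It would be interesting to know whether the optimal range in Theorem~\ref{t:blind} can be reached with fewer summands, and what the threshold in Theorem~\ref{t:threshold} is for $2n+1\leq m<5n-1$. We also do not know whether two exceptional points suffice at the classical width $2n+1$.

\end{document}
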